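\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\title{\textbf{Null-curves of curved space-times: a sharp bound in the Monge problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
We ask when the null-curves of an analytic Lorentzian metric in dimension $N\geq 4$ can be expressed locally through arbitrary functions and finitely many of their derivatives. We prove that this is possible for every Lorentzian submanifold of $\mathbb{R}^{N-2,N-1}$. Conversely, if it is possible, with any number of functions and derivatives, then at most $2N-3$ components of the conformal metric are differentially independent. This bound is attained. In particular, the null-curves of a generic analytic Lorentzian metric do not form a flat dynamical system of any order.
\end{abstract}

\textbf{0.} An underdetermined system of ordinary differential equations for $x(\tau)$ is \textit{parametrizable}, or solvable without quadratures, if its general solution is given by a formula
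\begin{equation}\label{Sol}
x=X(\tau,y,y',\ldots,y^{(p)})
\end{equation}
with arbitrary functions $y=(y_1,\ldots,y_m)$. It is \textit{flat} \cite{FLMR} if, in addition, $y$ can be recovered from $x$ and finitely many of its derivatives.

The Monge problem asks which systems are parametrizable \cite{Z}. Monge showed that a single first-order equation for curves in three-dimensional space always is (see \cite[Theorem 7]{N}). Hilbert \cite{H} found a system that is not, and Cartan \cite{C} settled the case of curves depending on one arbitrary function besides the choice of parameter. With more functions, the difficulty is that no bound on $p$ is given in advance; see \cite{AP} for a discussion and for lower bounds on $p$. The standard obstruction valid for all $p$ is the ruled manifold criterion \cite{R}, \cite{S}. It gives nothing for equations homogeneous in $x'$, since every cone is ruled.

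The problem also arises in gauge theory \cite{LSh}, \cite{LLS}. If one solution can be carried into all neighbouring ones by finite gauge transformations involving finitely many derivatives of the gauge parameters, then these transformations supply a formula (\ref{Sol}). An obstruction to parametrizability is thus an obstruction to integrating a gauge symmetry in local terms.

\vspace{3mm}\textbf{1.} Let $g$ be an analytic metric of signature $(-+\cdots+)$ on a domain $M\subset\mathbb{R}^N$, and write $(\cdot,\cdot)$ for its scalar product. We study the equation
\begin{equation}\label{null}
(x',x')=0\,.
\end{equation}
For $N=3$ it is covered by Monge's theorem. In Minkowski space it is the equation of arc length, whose solution without quadratures goes back to Euler, Serret and Darboux \cite{D}, \cite{Z}. Latyshev, Lyakhovich and Sharapov \cite{LLS} proved that the analogous equation in $\mathbb{R}^{2,n}$ is flat, and asked which curved metrics admit flat control of a given order. (In $\mathbb{R}^{q,n}$ the first index counts the minus signs.) We determine how large the class of parametrizable Lorentzian metrics is when the order is unrestricted.

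All statements are local. A \textit{parametrization} of (\ref{null}) is an analytic map (\ref{Sol}), defined on a domain $Y$ in the space of the variables $\tau,y,\ldots,y^{(p)}$, such that
\begin{itemize}
\item[(i)] it turns every curve $y(\tau)$ with jet in $Y$ into a solution of (\ref{null});
\item[(ii)] for each $j$, the $j$-jets of these solutions cover an open subset of the $(N+j(N-1))$-dimensional manifold of $j$-jets of null-curves with $x'\neq0$.
\end{itemize}
The numbers $m$ and $p$ are arbitrary. A flat system has such a parametrization.

Equation (\ref{null}) depends only on the ratios $g_{ij}/g_\ast$, where $g_\ast$ is a fixed nonzero component of $g$. Let $d(g)$ be the largest number of these ratios that are \textit{differentially independent}, i.e., satisfy no nontrivial polynomial partial differential equation with coefficients in $\mathbb{R}[x]$. It counts the free functions of $N$ variables in the conformal metric, including those due to the choice of coordinates, and is at most $\frac12N(N+1)-1$. We call a metric or an immersion \textit{generic} if the Taylor coefficients of its components at some point are algebraically independent over $\mathbb{Q}$.

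\vspace{2mm}\noindent
\textsc{Theorem.} \textit{Let $g$ be an analytic Lorentzian metric in dimension $N\geq4$.}
\begin{itemize}
\item[(a)] \textit{If $g$ is conformal to the metric of an analytic submanifold of $\mathbb{R}^{N-2,N-1}$, then its null-curves have a parametrization near each point.}
\item[(b)] \textit{If the null-curves of $g$ have a parametrization, then $d(g)\leq 2N-3$.}
\item[(c)] \textit{If $g$ is induced by a generic immersion into $\mathbb{R}^{N-2,N-1}$, then $d(g)=2N-3$.}
\end{itemize}

\noindent
\textsc{Corollary.} \textit{Let $N\geq 4$. The null-curves of a generic analytic Lorentzian metric are not parametrizable, and hence not flat, on any open set. The null-curves of a generic $N$-dimensional Lorentzian submanifold of $\mathbb{R}^{q,N-1}$ are parametrizable if and only if $q\leq N-2$.}

\vspace{2mm}
So, up to changes of coordinates, parametrizable conformal metrics contain at most $N-3$ free functions of $N$ variables, and this number is reached. By the Lindemann--Weierstrass theorem, an explicit generic metric near $x=0$ is
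$$
g_{ij}=\mathrm{diag}(-1,1,\ldots,1)_{ij}+\frac1{2N}\sum_I e^{-\sqrt{s_{ijI}}}\,\frac{x^I}{I!}\,,\qquad i\leq j\,,
$$
where $I$ runs over all multi-indices and the $s_{ijI}$ are distinct primes.

Part (a) is proved in Secs. 2--3. In Sec. 4 we derive (c) and the Corollary from (a) and (b). Part (b) occupies Secs. 5--10.

\vspace{3mm}\textbf{2.} Call a curve $\gamma(\tau)$ in $\mathbb{R}^{n,n+1}$ \textit{isotropic} if $\gamma,\ldots,\gamma^{(n-1)}$ are null and $\gamma^{(n)}$ is not. Differentiation shows that $(\gamma^{(i)},\gamma^{(j)})$ is zero for $i+j<2n$ and nonzero for $i+j=2n$. In particular, $\gamma,\ldots,\gamma^{(2n)}$ is a basis. Isotropy is preserved by rescaling $\gamma$.

These are real analogues of the totally isotropic curves of harmonic map theory, which are known to have formulas without quadratures \cite{FSW}. We use the following version. Given an isotropic curve $\mu$ in $\mathbb{R}^{n-1,n}$ and a function $f$, define a curve $c$ by
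$$
(\mu^{(j)},c)=f^{(j)}\,,\qquad j=0,\ldots,2n-2\,.
$$
Then $c'$ is orthogonal to $\mu,\ldots,\mu^{(2n-3)}$, and so is proportional to $\mu$. Where $c'\neq0$, the curve
$$
\gamma=\bigl(1,\;c,\;-\tfrac12(c,c)\bigr)
$$
is isotropic for the scalar product $2x^+x^-+(c,c)$. Conversely, an isotropic curve whose first component is normalized to one has this form, with $\mu$ any nonzero multiple of $c'$ and $f=(\mu,c)$.

Start from $\mu=1$ in $\mathbb{R}^{0,1}$ and iterate. With a suitable choice of null coordinates at each step, this expresses all isotropic curves near a given one, up to scale, through $n$ arbitrary functions and their derivatives.

\vspace{3mm}\textbf{3.} Let $M\subset\mathbb{R}^{n,n+1}$, where $n=N-2$. Given an isotropic curve $\gamma$ and one more function $f$, define $x(\tau)\in M$ by the $N$ equations
\begin{equation}\label{env}
(\gamma^{(j)},x)=f^{(j)}\,,\qquad j=0,\ldots,n+1\,.
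\end{equation}
If the projections of $\gamma,\ldots,\gamma^{(n+1)}$ to $T_xM$ are independent, the implicit function theorem gives a formula (\ref{Sol}) with $N-1$ arbitrary functions. Differentiating (\ref{env}), we see that $x'$ is orthogonal to $\gamma,\ldots,\gamma^{(n)}$. Hence it lies in the totally null space spanned by $\gamma,\ldots,\gamma^{(n-1)}$. This proves (i).

To prove (ii), we recover $\gamma$ from a null-curve with tangent vector $U(\tau)$, assuming $(U',U')>0$. The orthogonal complement of $U,U',U''$ has signature $(n-1,n-1)$. For a vector $e(\tau)$ in this complement, the condition $e'=\chi U$, with some function $\chi$, is a linear differential equation that preserves scalar products. Choose independent solutions $e_1,\ldots,e_{n-1}$ spanning a totally null space, and suppose that the corresponding $\chi_a$ have nonzero Wronskian. Choose a nonzero vector $\lambda(\tau)$ with $\sum\lambda_a\chi_a^{(j)}=0$ for $j\leq n-3$, and put $\gamma=\sum\lambda_ae_a$.

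The sum $\sum\lambda_a^{(j)}\chi_a$ vanishes for $j\leq n-3$ but not for $j=n-2$. Therefore $\gamma,\ldots,\gamma^{(n-2)}$ are combinations of the $e_a$. The vector $U$ first appears in $\gamma^{(n-1)}$, and $U'$ first appears in $\gamma^{(n)}$. Thus $\gamma$ is isotropic, $U$ is orthogonal to $\gamma,\ldots,\gamma^{(n)}$, and (\ref{env}) holds with $f=(\gamma,x)$.

It remains to satisfy the open conditions imposed above. Fix $x_0\in M$ and first let $U(\tau)$ be an analytic curve on the light cone of $T=T_{x_0}M$, with $U,\ldots,U^{(N-1)}$ independent. Take $e_a=\nu_a+n_a$, where the $\nu_a$ are orthonormal solutions lying in $T$ and the $n_a$ form a constant orthonormal basis of the negative definite space $T^\perp$. If the Wronskian of the $\chi_a$ vanished identically, a nonzero constant combination of the $\nu_a$ would be a constant vector orthogonal to all $U(\tau)$, which is impossible. So we may assume it is nonzero at $\tau=0$. The projection of $\gamma$ to $T$ is nonzero and orthogonal to $U,\ldots,U^{(N-2)}$. Hence the matrix $(\gamma^{(i)},U^{(j)})$, $0\leq i,j\leq N-1$, is anti-triangular and invertible, and the projections of the $\gamma^{(i)}$ are independent.

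Now consider the null-curve through $x_0$ whose velocity has components $\varepsilon U(\tau)$ in an orthonormal frame field of $M$. As $\varepsilon\to0$, the vector $x'/\varepsilon$ tends to $U$ with all derivatives. So the conditions hold for small $\varepsilon\neq0$, and then for all null-curves with a nearby finite jet. This proves (a).

\vspace{3mm}\textbf{4.} The components of a generic metric or immersion are differentially independent. To see this, put the origin at the given point and take finitely many distinct monomials in $x$ and the derivatives of the components. Their linear dependence over $\mathbb{R}$ means that certain determinants vanish, and these are polynomials over $\mathbb{Q}$ in the Taylor coefficients. They are not all identically zero, since polynomials with suitably prescribed jets at several points make the monomials independent. A generic metric therefore has $d(g)=\frac12N(N+1)-1>2N-3$.

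Let $g$ be induced by a generic immersion $\iota$ into $\mathbb{R}^{q,N-1}$, and put $r=\min(q-1,N-2)$. We claim that $d(g)\geq N+r$. Vary $\iota$ by a tangent field $\zeta$ and a normal field $\sum_{a\leq r}f_an_a$. The variation of $g_{ij}$ is
$$
\nabla_i\zeta_j+\nabla_j\zeta_i-2\sum_{a\leq r}f_aB_{a,ij}\,,
$$
where the $B_a$ are second fundamental forms. Since the 2-jet of $\iota$ is generic, the $n_a$ can be chosen so that $g,B_1,\ldots,B_r$ are linearly independent on a generic hyperplane. Then the symbol of this operator, of first order in $\zeta$ and zero order in $f$, is injective modulo $g$. Choose $N+r$ ratios for which the minor of the symbol is nonzero. Their variations satisfy no nontrivial linear differential equation, as its principal part shows. If the ratios satisfied a polynomial equation, it would hold identically in $\iota$, and linearizing one of least degree would give such a linear equation. This proves the claim.

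The claim, together with (a) and (b), gives (c) and the Corollary. Note that $\mathbb{R}^{q,N-1}\subset\mathbb{R}^{N-2,N-1}$ for $q\leq N-2$, and that $d(g)$ does not change on passing to a subdomain.

\vspace{3mm}\textbf{5.} We turn to (b). Let (\ref{Sol}) be a parametrization in which some $y_\alpha^{(p)}$ actually occurs. We work near a generic point of $Y$, where the ranks considered below are constant and the linear systems are regular. Condition (ii) concerns generic ranks of analytic maps, so it survives this restriction. Let $K$ be the field of germs of real meromorphic functions at the point. Rescale $g$ so that $g_\ast=\pm1$.

Put $D=\partial_\tau+\sum_{\alpha}\sum_{j<p}y_\alpha^{(j+1)}\partial/\partial y_\alpha^{(j)}$. The velocity
$$
x'=Dx+\sum_\alpha y_\alpha^{(p+1)}\frac{\partial x}{\partial y_\alpha^{(p)}}
$$
is null for all $y^{(p+1)}$. Hence $Dx$ and the $\partial x/\partial y^{(p)}_\alpha$ span a totally null space, which in Lorentzian signature is a line. (This is Hilbert's argument with the highest derivatives, also used in \cite{R} and \cite[Sec. 5]{LLS}.) We may assume that the line is spanned by $u=Ex$, where $E=\partial/\partial y_1^{(p)}$.

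Subtracting multiples of $E$ from $D$ and from $\partial/\partial y_\alpha^{(p)}$, $\alpha\geq2$, we get vector fields $Z$ and $Z_\alpha$ that annihilate $x$. The letter $W$ will stand for any one of them. Choose coordinates $(x,w,z)$ on $Y$ such that the fields $W$ and their brackets span the same distribution as the $\partial_z$. Anything annihilated or preserved by all $W$ is then annihilated or preserved by all $\partial_z$. Put
$$
\hat x=(x,w)\,,\qquad \hat N=\dim\hat x\geq N\,,\qquad \hat u=E\hat x\,.
$$
Let $K_M\subset K_0\subset K$ be the subfields of functions of $x$ and of $\hat x$, respectively.

Let $V_j$ be the span of the $\partial/\partial y_\alpha^{(i)}$ with $p-j\leq i\leq p$, and let $T_j=d\hat x(V_j)\subset K^{\hat N}$. We have $V_{j+1}=V_j+[Z,V_j]$ and $[Z_\alpha,V_j]\subset V_j$. Since $W(V\hat x)=[W,V]\hat x$ for any vector field $V$, it follows that
\begin{equation}\label{flag}
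T_j=\langle\hat u,Z\hat u,\ldots,Z^j\hat u\rangle\,,\qquad Z_\alpha T_j\subset T_j\,,\qquad T_p=K^{\hat N}\,.
\end{equation}
The last equality holds because $V_p$ and $Z$ span the tangent space of $Y$. In particular, the components of $\hat u$ are linearly independent over $K_0$. From $(u,u)=0$ we get $(u,Zu)=0$ and $(u,Z^2u)=-(Zu,Zu)<0$. So the orthogonal complement of $u,Zu,Z^2u$ is positive definite and has dimension $N-3$.

Write $\mathrm{rk}\,[\hat u]$ for the rank of the direction of $\hat u$ as a function of $z$, and similarly for $u$. Then
\begin{equation}\label{rank}
\mathrm{rk}\,[\hat u]\geq2\,.
\end{equation}
Indeed, otherwise our curves would satisfy $\hat x'=f\hat U(\hat x,\lambda)$ with two scalar functions $f$ and $\lambda$. Their $j$-jets would form a set of dimension at most $\hat N+2j$, contrary to (ii).

Let $\kappa=(\kappa_1,\ldots,\kappa_N)$ be indeterminates. Put $\ell=\kappa\cdot u$, and let $L$ be the field of fractions of $K[\kappa]/(\ell)$.

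\vspace{2mm}\noindent
\textsc{Lemma 1.} \textit{The field $K_0(\kappa)$ embeds in $L$. Any $r\leq N-1$ elements of $K$ that are linearly independent over $K_0$ remain independent in $L$ over $K_0(\kappa)$. The quadratic forms $b$ over $K_M(\kappa)$ with $b_\ast=0$ and $b(u,u)=0$ in $L$ form a space of dimension at most $N$.}

\vspace{2mm}
Suppose that $f_1,\ldots,f_r$ are independent over $K_0$ and that $\ell$ divides $\sum P_af_a$, where $P_a\in K_0[\kappa]$. Fix a generic $\hat x$ and generic points $z_1,\ldots,z_{N-1}$. The matrix $f_a(z_j)$ has rank $r$, so all the $P_a$ vanish on the line of covectors annihilating the $u(z_j)$. Since the values of $u$ lie in no hyperplane, each $Zu(z_j)$ is outside the span of the $u(z_i)$. Moving the $z_j$ along $Z$, we see that these lines fill an open set. Thus $P_a=0$, which proves the first two claims.

By (ii), the pairs $(x,[u])$ fill an open set of null directions. So a form $b$ as in the last claim vanishes on all complex null vectors annihilated by $\kappa$. It is then a combination of $g$ and forms divisible by $\kappa$. These span a space of dimension $N+1$, and the condition $b_\ast=0$ removes one dimension. The lemma is proved.

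\vspace{3mm}\textbf{6.} The idea of the proof is to vary the metric together with its parametrization. This can be done for a single metric if variations are understood as K\"ahler differentials, a device of differential algebra due to Johnson \cite{J}.

Let $\delta:K\to\Omega$ be the universal derivation over the field $\mathbb{R}(\tau,y,\ldots,y^{(p)})$. The derivatives with respect to $\tau,y,\ldots,y^{(p)}$ act on $\Omega$ and commute with $\delta$. This makes $\Omega$ a module over the ring $\mathcal{D}$ of differential operators on $Y$ with coefficients in $K$. Put $\hat\xi=\delta\hat x$ and $\xi=\delta x$.

For $f\in K_M$ define $\delta_0f=\delta f-\sum(\partial_{x^i}f)\,\xi^i$. The chain rule gives
$$
\partial_{x^i}\delta_0f=\delta_0\partial_{x^i}f\,,\qquad \partial_w\delta_0f=\partial_z\delta_0f=0\,.
$$
If $f_1,\ldots,f_n\in K_M$ are algebraically independent over $\mathbb{R}(x)$, then the $\delta_0f_a$ are linearly independent over $K$. Indeed, the elements $df_a-\sum(\partial_{x^i}f_a)\,dx^i$ are independent K\"ahler differentials of $K$ over $\mathbb{R}$. They vanish as ordinary 1-forms, so their span meets that of $d\tau,dy,\ldots,dy^{(p)}$ only in zero.

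Put $h_{ij}=\delta_0g_{ij}$; note that $h_\ast=0$. We conclude that \textit{$d(g)$ of the $h_{ij}$, together with all their $x$-derivatives, are linearly independent over $K$.}

Let $\mu_W$ be $\delta$ applied to the coefficient of $E$ that was subtracted in forming $W$. For $f\in K$ we have
\begin{equation}\label{comm}
\delta(Wf)=W\delta f-\mu_WEf\,,\qquad\text{and in particular}\qquad W\hat\xi=\mu_W\hat u\,.
\end{equation}
Put $\eta=(\xi,u)$. Applying $\delta$ to $(u,u)=0$ gives
\begin{equation}\label{lin}
E\eta=(\xi,\nabla_Eu)-\tfrac12h(u,u)\,,
\end{equation}
where $\nabla_Eu=Eu+\Gamma(u,u)$ is the Levi-Civita derivative.

Consider the following linear system for an $N$-vector $\nu$:
\begin{equation}\label{par}
(\nu,u)=0\,,\qquad W\nu\ \text{ is a multiple of $u$ for all $W$.}
\end{equation}
Differentiation gives $(\nu,Zu)=(\nu,Z^2u)=0$. One more differentiation expresses each $W\nu$ linearly through $\nu$. So, after its integrability conditions are added, the system is a flat connection along $z$ of some rank $s\leq N-3$. It preserves the positive definite scalar product. Choose orthonormal solutions $\nu_1,\ldots,\nu_s\in K^N$. Then every solution $\nu$ with components in a $K[\partial_z]$-module equals $\sum(\nu,\nu_a)\nu_a$, and the coefficients are annihilated by the $\partial_z$. Put
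$$
A_a=(\nu_a,\nabla_Eu)\,,\qquad \psi_a=(\xi,\nu_a)\,.
$$
After an orthogonal change of the $\nu_a$ over $K_0$, we may assume that $A_1,\ldots,A_r$ are independent over $K_0$ and $A_a=0$ for $a>r$. Here $r\leq N-3$.

Let $\mathcal{D}_j\subset\mathcal{D}$ consist of the operators of order at most $j$ in $\partial_x$ and of \textit{any} order in $\partial_w$ and $\partial_z$, with $\mathcal{D}_j=0$ for $j<0$. The associated graded ring is the Noetherian ring $\mathcal{D}_0[\kappa]$, in which the symbols $\kappa_i$ of the $\partial_{x^i}$ are central. Define
$$
F_j=\mathcal{D}_{j+1}\eta+\sum_a\mathcal{D}_j\psi_a+\sum_{i,k}\mathcal{D}_jh_{ik}\,,\qquad
G=K(\kappa)\otimes_{K[\kappa]}\bigoplus_jF_j/F_{j-1}\,.
$$
The derivations $\partial_w$ and $\partial_z$ act on $G$. Let $\bar\eta,\bar\psi_a,\bar h_{ij}\in G$ be the classes of $\eta\in F_{-1}$ and $\psi_a,h_{ij}\in F_0$.

By (\ref{comm}), the vector $\xi$ solves (\ref{par}) modulo $F_{-1}$. Therefore
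\begin{equation}\label{xi}
\xi\equiv\sum_a\psi_a\nu_a\,,\qquad \partial_z\psi_a\equiv0\pmod{F_{-1}}\,.
\end{equation}
Since $E-u^i\partial_{x^i}\in\mathcal{D}_0$, equation (\ref{lin}) yields
\begin{equation}\label{symb}
\ell\,\bar\eta=\sum_{a\leq r}A_a\bar\psi_a-\tfrac12\bar h(u,u)\,,\qquad \partial_z\bar\psi_a=0\,,\qquad\partial_z\bar h=\partial_w\bar h=0\,.
\end{equation}

\noindent
\textsc{Lemma 2.} $\dim_{K(\kappa)}G\geq d(g)$.

\vspace{2mm}
Let $\mathcal{N}$ be the $\mathcal{D}$-module generated by the $d(g)$ independent components of $h$, filtered by the spaces $\mathcal{N}\cap F_j$. Its graded module is a submodule of $\bigoplus F_j/F_{j-1}$, so it is finitely generated over $\mathcal{D}_0[\kappa]$. Each element of $\mathcal{N}$ generates a $\mathcal{D}_0$-module of finite dimension over $K$. Hence the graded module is finitely generated already over $K[\kappa]$. If its rank is $\rho\leq\dim G$, then
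$$
\dim_K(\mathcal{N}\cap F_j)=\rho\, j^N/N!+O(j^{N-1})\,.
$$
But $\mathcal{N}\cap F_j$ contains $d(g)\binom{N+j}{N}$ independent derivatives of $h$. So $\rho\geq d(g)$, and the lemma is proved.

\vspace{3mm}\textbf{7.} It remains to show that $\dim G\leq2N-3$. Relation (\ref{symb}) determines $\bar\eta$ after division by $\ell$. The key point is that this division cannot create a pole. Put $\Phi=K[\partial_z]\eta\subset F_{-1}$.

\vspace{2mm}\noindent
\textsc{Lemma 3.} \textit{Let $\phi:\Phi\to K[\kappa,\ell^{-1}]$ be a homomorphism of $K[\partial_z]$-modules with $\phi(\eta)=P/\ell$, where $P\in K[\kappa]$. If $\hat N=4$, assume also that $P=b(u,u)$ for a quadratic form $b$ over $K_0[\kappa]$. Then $\ell$ divides $P$.}

\vspace{2mm}
Suppose that it does not. Let $\Theta$ be the annihilator of $T_2$; it has dimension $\hat N-3$. Regard $u^\flat=(u,\cdot)$ as a covector on the $\hat x$-space. The annihilator of $T_1$ is $\Theta\oplus\langle u^\flat\rangle$, and that of $T_0$ is $\Theta\oplus\langle u^\flat,Zu^\flat\rangle$. By (\ref{flag}) and (\ref{comm}), for $\theta\in\Theta$ we can write
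\begin{equation}\label{theta}
W\theta=\tilde\nabla_W\theta+\chi_W(\theta)u^\flat\,,\qquad
W(\theta\cdot\hat\xi)=(\tilde\nabla_W\theta)\cdot\hat\xi+\chi_W(\theta)\eta\,,
\end{equation}
with $\tilde\nabla_W\theta\in\Theta$. Here $\chi=\chi_Z$ is $K$-linear and $\chi_{Z_\alpha}=0$. We shall use the following observation.
\begin{itemize}
\item[$(\dagger)$] A $\tilde\nabla_Z$-invariant subspace of $\Theta$ on which $\chi$ vanishes is zero.
\end{itemize}
Indeed, such a subspace is $Z$-invariant and annihilates $\hat u$, so it annihilates all the $Z^j\hat u$.

Let $\Theta'$ consist of those $\theta\in\Theta$ for which $\theta\cdot\hat\xi\in\Phi$. It is $\tilde\nabla_Z$-invariant by (\ref{theta}). For a basis $\theta_a$ of $\Theta'$, the functions $f_a=\phi(\theta_a\cdot\hat\xi)$ satisfy
$$
Zf_a=\sum_cQ_{ac}f_c+\chi(\theta_a)P/\ell\,,\qquad Q_{ac}\in K\,.
$$
Since $Z\ell$ is prime to $\ell$, the field $Z$ raises the order of any pole along $\ell=0$. Hence the $f_a$ have no poles, and then $\chi(\theta_a)=0$. By $(\dagger)$, $\Theta'=0$.

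Thus $\theta\mapsto\theta\cdot\hat\xi$ embeds $\Theta$ in $\Omega/\Phi$, and the image is preserved by all $W$. It follows that $\tilde\nabla$ extends to a flat connection along $z$. Let $\theta_1,\ldots,\theta_{\hat N-3}$ now be a horizontal basis of $\Theta$, and put $\chi_a=\chi(\theta_a)$. These functions are nonzero by $(\dagger)$. The derivatives $\partial_{z^j}(\theta_a\cdot\hat\xi)$ lie in $\Phi$, so we can form the meromorphic 1-forms
$$
\omega_a=\sum_j\phi\bigl(\partial_{z^j}(\theta_a\cdot\hat\xi)\bigr)\,dz^j\,,\qquad \omega_a(Z)=\chi_aP/\ell\,.
$$
For fixed $\hat x$ and $\kappa$ they are closed. Their residues along the hypersurface $\ell=0$ are therefore locally constant. Computing a residue by a small loop in a complex trajectory of $Z$, we find that
\begin{equation}\label{res}
\chi_aP/Z\ell\quad\text{is locally constant on each hypersurface }\kappa\cdot u(z)=0\,.
\end{equation}
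Generically $P\neq0$ there. Hence $d_z(\chi_a/\chi_1)\wedge(\kappa\cdot d_zu)=0$ for all $\kappa$ annihilating $u$. There are three cases.

\textit{Let $\mathrm{rk}\,[u]\geq2$ and $\hat N\geq5$.} The forms $\kappa\cdot d_zu$ span a space of dimension at least two, so $\chi_2/\chi_1\in K_0$. Then $\theta_2-(\chi_2/\chi_1)\theta_1$ is horizontal and annihilated by $\chi$. This contradicts $(\dagger)$.

\textit{Let $\mathrm{rk}\,[u]=1$.} Then $u$ is proportional to a vector $U(\hat x,\lambda)$, where $\lambda$ is a single function, and the ratios $\chi_a/\chi_1$ depend only on $\hat x$ and $\lambda$. Since $N\geq4$, a linear differential equation in $\lambda$ gives a nonzero covector $\theta(\hat x,\lambda)$ on $M$ that annihilates $U,U_\lambda,U_{\lambda\lambda}$ and has $\theta_\lambda$ proportional to $U^\flat$. It is horizontal, so we may take it as $\theta_1$. Since $W\theta_a=(\chi_a/\chi_1)W\theta_1$, the covectors
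$$
\theta_a-\int(\chi_a/\chi_1)\,\partial_\lambda\theta_1\,d\lambda
$$
are annihilated by all $W$. Thus all the $\theta_a$ depend only on $\hat x$ and $\lambda$. Together with $U^\flat$ and $U^\flat_\lambda$ they span the annihilator of $\hat u$. This contradicts (\ref{rank}).

\textit{Let $\mathrm{rk}\,[u]=2$ and $\hat N=4$.} Put $U=u/u^1$, assuming $u^1\neq0$. The residue (\ref{res}) equals $b(U,U)/(\kappa\cdot S)$, where $S=ZU/(\chi_1u^1)$. A vector field $V$ along $z$ with $VU=0$ is tangent to the hypersurfaces $\kappa\cdot U=0$. Hence $\kappa\cdot VS=0$ for all $\kappa$ annihilating $U$. As $S^1=0$, this means $VS=0$. So for each $x$, $S$ is a vector field on the two-sphere of null directions. A nonconstant local first integral of $S$ is annihilated by all $W$, and hence does not depend on $z$. This contradicts $\mathrm{rk}\,[u]=2$. The lemma is proved.

\vspace{3mm}\textbf{8.} We shall use two standard facts about a vector space on which commuting derivations act. Horizontal vectors, i.e., those annihilated by the derivations, that are independent over the constants are independent over the whole field. An invariant subspace of the span of horizontal vectors is itself spanned by horizontal vectors.

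Let $G_0\subset G$ be the kernel of the $\partial_z$. Any $K_0(\kappa)$-linear functional $\phi$ on $G_0$ extends to $K(\kappa)G_0$ so as to commute with the $\partial_z$. By (\ref{symb}), this space contains the image of $\Phi$. After clearing denominators, we obtain a homomorphism as in Lemma 3, with
$$
P=\sum_{a\leq r}\phi(\bar\psi_a)A_a-\tfrac12\phi(\bar h)(u,u)\,.
$$

Suppose first that $\hat N=4$. Then $N=4$, there are no variables $w$, and there is at most one $\psi_a$. By (\ref{symb}), $G$ is spanned by the $\bar h_{ij}$ and $\bar\psi_a$. A functional vanishing on $\bar\psi_a$ is determined by the form $\phi(\bar h)$. By Lemmas 3 and 1, these forms span a space of dimension at most $4$. Hence $\dim G\leq5=2N-3$.

From now on let $\hat N\geq5$. Lemma 3 gives, for every $\phi$,
\begin{equation}\label{key}
\tfrac12\phi(\bar h)(u,u)=\sum_{a\leq r}\phi(\bar\psi_a)A_a\qquad\text{in }L\,.
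\end{equation}
By Lemma 1, a functional that vanishes on the $\bar h_{ij}$ also vanishes on $\bar\psi_1,\ldots,\bar\psi_r$. So these elements are linear combinations of the $\bar h_{ij}$.

To control the remaining $\bar\psi_a$, we vary the functions $A_a$. Consider the $\mathcal{D}_0$-module $\Omega'=\Omega/F_1$. Let $\Omega'_0$ be the kernel of the $\partial_z$ in it, and $\Omega'_M$ the kernel of all $\partial_z$ and $\partial_w$. By (\ref{xi}) and (\ref{comm}), $\xi$ and $\mu_W$ lie in $F_0$. Hence $\delta u=E\xi$, $\delta g_{ij}$ and $\delta\Gamma$ vanish in $\Omega'$. Formula (\ref{comm}) then has two consequences in $\Omega'$. First, $\delta f\in\Omega_0'$ for $f\in K_0$. Second, $\delta\nu_a$ solves (\ref{par}), so that $\delta\nu_a=\sum_c\rho_{ac}\nu_c$ with $\rho_{ac}\in\Omega'_0$.

Put $\psi_{a,ij}=\partial_{x^i}\partial_{x^j}\psi_a$. By (\ref{xi}), these elements lie in $\Omega_0'$, and
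$$
\delta(\nabla_Eu)=E^2\xi=\sum_cu^iu^j\psi_{c,ij}\,\nu_c\qquad\text{in }\Omega'\,.
$$
Therefore
\begin{equation}\label{dA}
\delta A_a=u^iu^j\psi_{a,ij}+\sum_{c\leq r}A_c\,\rho_{ac}\qquad\text{in }K\otimes_{K_0}\Omega_0'\subset\Omega'\,.
\end{equation}

For $a>r$ the left-hand side is zero. The products $u^iu^j$ span a space of dimension at least $N>r$ over $K_0$. So there is a $K_0$-linear functional $\sigma$ on $K$ that vanishes on the $A_c$, while the $\sigma^{ij}=\sigma(u^iu^j)$ are not all zero. Applying it to (\ref{dA}) gives $\sigma^{ij}\psi_{a,ij}\in F_1$. Hence $\sigma^{ij}\kappa_i\kappa_j\bar\psi_a=0$, that is, $\bar\psi_a=0$.

The span of the $\bar h_{ij}$ is $\mathcal{D}_0$-invariant and now contains all the generators of $G$. So it is the whole of $G$. The elements of $G$ annihilated by all $\partial_z$ and $\partial_w$ thus form the $K_M(\kappa)$-span $G_M$ of the $\bar h_{ij}$, and $G=K(\kappa)\otimes G_M$.

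Identify a $K_M(\kappa)$-linear functional $\phi$ on $G_M$ with the quadratic form $b=\frac12\phi(\bar h)$. These forms make up a space $H$ over $K_M(\kappa)$, with $\dim H=\dim G$, and they satisfy $b_\ast=0$. Put $\pi_a(b)=\phi(\bar\psi_a)\in K_0(\kappa)$. Then (\ref{key}) reads
\begin{equation}\label{H}
b(u,u)=\sum_{a\leq r}\pi_a(b)A_a\qquad\text{in }L\,,\qquad b\in H\,.
\end{equation}

\vspace{3mm}\textbf{9.} The coefficients $\pi_a(b)$ may depend on $w$. We show that their scalar products do not.

\vspace{2mm}\noindent
\textsc{Lemma 4.} \textit{For $b,b'\in H$, the function $\sum_{a\leq r}\pi_a(b)\pi_a(b')$ belongs to $K_M(\kappa)$.}

\vspace{2mm}
In $b$, in $\pi_a=\pi_a(b)$ and in $L$, replace $\kappa$ by a second set of indeterminates $k$. In $b'$ and $\pi'_a=\pi_a(b')$, keep $\kappa$. It suffices to prove that $C=\sum\pi_a\pi'_a\in K_0(k,\kappa)$ is independent of $w$, since we can then put $k=\kappa$.

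Relation (\ref{H}) says that $b(u,u)-\sum\pi_aA_a$ is a multiple of $k\cdot u$. Apply $\delta$ with $\delta k=0$, and reduce modulo $F_1$ and $k\cdot u$. By (\ref{dA}),
$$
u^iu^j\,\delta_0b_{ij}=u^iu^j\sum_{a\leq r}\pi_a\psi_{a,ij}+\sum_{c\leq r}A_c\Bigl(\delta\pi_c+\sum_{a\leq r}\pi_a\rho_{ac}\Bigr)
$$
in $L\otimes_{K_0}\Omega'_0$. Here $\delta_0b_{ij}$, the $\psi_{a,ij}$ and the last bracket all lie in $K_0(k)\otimes\Omega_0'$. Let $\sigma:L\to K_0(k)$ be any $K_0(k)$-linear functional vanishing on the $A_c$, and put $\sigma^{ij}=\sigma(u^iu^j)$. Then
\begin{equation}\label{second}
\sigma^{ij}\delta_0b_{ij}=\sigma^{ij}\sum_{a\leq r}\pi_a\psi_{a,ij}\,.
\end{equation}

The form $b'$ defines a $\mathcal{D}_0$-linear map $\phi':F_2/F_1\to K(\kappa)$, which sends $\psi_{a,ij}$ to $\kappa_i\kappa_j\pi'_a$. On $(F_2/F_1)\cap\Omega'_M$ it takes values in $K_M(\kappa)$. Extend this restriction arbitrarily to a $K_M$-linear map $\Omega_M'\to K_M(\kappa)$, and then by linearity to $K\Omega'_M$. By the second fact recalled in Sec. 8, the extension agrees with $\phi'$ on $(F_2/F_1)\cap K\Omega'_M$.

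Now $\delta_0b_{ij}\in K_M(k)\otimes\Omega'_M$, so the extension sends it to some $\beta_{ij}\in K_M(k,\kappa)$, which does not depend on $\sigma$. Equation (\ref{second}) becomes
\begin{equation}\label{beta}
\sigma^{ij}\beta_{ij}=C\cdot\sigma^{ij}\kappa_i\kappa_j\,.
\end{equation}
Multiplying $C$ and the $\beta_{ij}$ by a common denominator from $K_M(k)[\kappa]$, we may assume that the $\beta_{ij}$ are polynomials in $\kappa$.

The quadratic forms $\sigma^{ij}\kappa_i\kappa_j$ have no common factor over $K_0(k)$. Indeed, by Lemma 1 the $u^i$ span a subspace of $L$ of dimension $N-1$. So do their multiples by $u^1$, and $N-1\geq r+2$. Hence the forms are not all proportional. Suppose that they had a common linear factor $\kappa\cdot v$. Then every $\sigma$ would vanish on the products $(f\cdot u)(f'\cdot u)$, where the covectors $f$ and $f'$ annihilate $v$. These products would lie in the span of the $A_c$. But they span a space of dimension at least $N-2>r$.

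It follows from (\ref{beta}) that $C$ is a polynomial in $\kappa$. Take any valuation of $K_0(k)$ that is trivial on $K_M(k)$, and extend it to polynomials in $\kappa$ as the minimum over their coefficients. By Gauss's lemma, the extension is again a valuation. The value of the left-hand side of (\ref{beta}) is at least $\min_{i,j}$ of the values of the $\sigma^{ij}$, which is the value of $\sigma^{ij}\kappa_i\kappa_j$. So the value of $C$ is nonnegative. The coefficients of $C$ thus lie in every valuation ring containing $K_M(k)$, and hence are algebraic over $K_M(k)$. They are therefore annihilated by the $\partial_w$. The lemma is proved.

\vspace{3mm}\textbf{10.} By Lemma 4, the sum $\sum_{a\leq r}\pi_a(b)\pi_a(b')$ is a bilinear form on $H$ over $K_M(\kappa)$. Its rank is at most $r$, so its kernel $H_0$ has codimension at most $r$. For $b\in H_0$ we have $\sum\pi_a(b)^2=0$. Since the functions are real, all $\pi_a(b)$ vanish, and (\ref{H}) gives $b(u,u)=0$ in $L$. By Lemma 1, $\dim H_0\leq N$. Together with Lemma 2 this yields
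$$
d(g)\leq\dim G=\dim H\leq N+r\leq2N-3\,,
$$
which completes the proof of the Theorem.

\vspace{2mm}
\textsc{Remark 1.} For a generic metric more is true. Let (\ref{Sol}) be any analytic family of null-curves that sweeps out an open set, with (ii) no longer assumed, and suppose that (\ref{rank}) holds. For $\hat N=4$ the proof goes through unchanged, since (\ref{rank}) then says that all null directions in an open set occur. For $\hat N\geq5$, relation (\ref{H}) and the second claim of Lemma 1 show that $H$ does not contain all forms with $b_\ast=0$. In both cases $d(g)<\frac12N(N+1)-1$. So for a generic metric (\ref{rank}) fails, and the family depends on at most one function besides the choice of parameter. The null-curves themselves depend on $N-2$ such functions. In particular, no finite gauge transformations that are analytic and local in the gauge parameters can carry a null-curve of a generic metric into all neighbouring ones.

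\textsc{Remark 2.} Part (a) asserts parametrizability, not flatness. To recover $\gamma$ from a null-curve in Sec. 3 we solved a linear differential equation. We do not know whether, for $N\geq5$, another choice of the arbitrary functions avoids this.

\textsc{Remark 3.} The Theorem bounds the size of the parametrizable class but does not list its members. In particular, part (b) says nothing about a metric with algebraic components, for which $d(g)=0$. In the proof, the $\nu_a$ play the role of the normals of a submanifold, and the $A_a$ that of its second fundamental forms. It is natural to ask whether every parametrizable metric with $d(g)=2N-3$ is locally conformal to a submanifold of $\mathbb{R}^{N-2,N-1}$.

\end{document}
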